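\documentclass[reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{conditionOC}{Condition OC}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\upV}{\overline V}
\newcommand{\loV}{\underline V}

\title{Minimax theorems for dominated models via confidence sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The minimax value of a statistical decision problem equals its maximin value over nonstandard priors, but it can exceed the maximin value over ordinary priors. We study this gap for dominated models on countably generated sample spaces, losses with values in $[0,1]$, and arbitrary action spaces. For every pseudometric on the parameter space, we prove that the supremum of the gap over all losses Lipschitz in the parameter is exactly the infimum of the non-coverage probability over all totally bounded randomized confidence sets. For a single loss, with no continuity assumed, we give a necessary and sufficient condition for the gap to vanish in every countable subproblem, under all data-dependent constraints on the action and all bounded benchmarks for the risk. The condition is that no sequence of posteriors plays a version of Wald's larger number game. We also characterize the models in which the minimax equality for all subproblems can be read off from games between single parameters and single actions.
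\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $r(\theta,\delta)$ be the risk of a randomized procedure $\delta$ at a parameter $\theta\in\Theta$, and let $r(\pi,\delta)$ be its average under a prior $\pi$. The \emph{minimax equality} is the statement
\begin{equation}\label{eq:minimax}
\inf_\delta\sup_\theta r(\theta,\delta)=\sup_\pi\inf_\delta r(\pi,\delta).
\end{equation}
It says that Bayesian lower bounds on the minimax risk lose nothing. We call the difference between the two sides the \emph{gap}.

Duanmu, Roy and Schrittesser \cite{DRS22} ask for the conditions under which \eqref{eq:minimax} holds. They prove that it always does if $\pi$ ranges over internal priors, in the sense of nonstandard analysis. They then return to ordinary priors in two cases: compact $\Theta$ with upper semicontinuous risk functions, and totally bounded $\Theta$ with uniformly Lipschitz risk functions. Their examples show that these hypotheses cannot simply be deleted. The classical theory of Wald \cite{Wal50} and Le Cam \cite{LeC55} permits a noncompact $\Theta$, but requires compactness on the side of the actions.

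The counterexamples in \cite{DRS22} have no data. We show that, once there are data, what matters is whether the observations can confine the parameter to a totally bounded set. For a dominated model on a countably generated sample space, and any pseudometric on $\Theta$, we prove that
\begin{equation}\label{eq:main}
\sup_{\ell}\Bigl(\inf_\delta\sup_\theta r(\theta,\delta)-\sup_\pi\inf_\delta r(\pi,\delta)\Bigr)
=\inf_C\,\sup_\theta P_\theta(\theta\notin C).
\end{equation}
Here $\ell$ ranges over the $[0,1]$-valued losses, on all action spaces, that are Lipschitz in $\theta$ uniformly in the action. On the right, $C$ ranges over randomized confidence sets with totally bounded values. Thus internal priors are unnecessary for this class of losses precisely when such confidence sets exist at every level below one.

For example, take $n$ independent observations from an unknown density on $\R$. The supremum of the gap is $2^{-n}$ for losses Lipschitz in the median, and $1$ for losses Lipschitz in the mean. In a location family it is $0$.

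\subsection{Larger Number Games and Confidence Sets}
The standard example of a game without a value asks two players to name the larger integer \cite{Wal50}. In games without data, it is known to be essentially the only obstruction. Young \cite{You71} derived minimax theorems from the interchange of iterated limits, an idea that goes back to Grothendieck \cite{Gro52}; see \cite{CMR06} for quantitative results on such interchanges. Extending work of Hanneke, Livni and Moran \cite{HLM21}, Holzman \cite{Hol23} proved that a win--lose game and all its subgames have a value if and only if no subgame is the larger number game. With data this criterion is no longer necessary, since the observation may reveal nature's number.

The nonexistence of bounded confidence sets has been studied separately, by Bahadur and Savage \cite{BS56} for the mean, and by Gleser and Hwang \cite{GH87} and Dufour \cite{Duf97} for weakly identified parameters. Their arguments use distant parameters with nearly equal distributions. To prove \eqref{eq:main} we show that this argument, applied to mixtures, gives the exact optimal coverage. To our knowledge, the equivalence between this phenomenon and the failure of \eqref{eq:minimax} is new.

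We do not treat unbounded losses or undominated models. For testing without domination, where finitely additive measures enter for a different reason, see \cite{LRR26}.

\subsection{Overview of the paper}
Section~\ref{sec:pre} fixes the standing assumptions of domination and bounded loss, and collects the known results that we use.

In Section~\ref{sec:games} we consider a single loss. We show that larger number games played by posteriors are the only obstruction to the minimax equality, and that each such game produces a gap in a constrained version of the problem (Theorem~\ref{thm:criterion}). We then bound the gap in terms of an arbitrary confidence set (Theorem~\ref{thm:bound}).

In Section~\ref{sec:models} we prove three results about models.
\begin{enumerate}
\item Identity \eqref{eq:main} holds, and both sides equal the supremum of the limiting overlap of the marginal distributions of separated priors (Theorem~\ref{thm:main}).
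\item If $\Theta$ is a complete separable metric space and the model is continuous in total variation, the same identity holds for upper semicontinuous losses and Borel priors (Theorem~\ref{thm:usc}).
\item The direct statistical analogue of Holzman's criterion is valid for all losses if and only if the model admits confidence sets of one particular kind (Theorem~\ref{thm:forbidden}). This includes all models on countable sample spaces, all uniformly integrable models, and location families.
\end{enumerate}

\section{Preliminaries}\label{sec:pre}

The following assumptions hold throughout. The sample space $X$ has a countably generated $\sigma$-algebra. Each $P_\theta$, $\theta\in\Theta$, has a density $p_\theta$ with respect to a fixed probability measure $\mu$. In particular, $L^1(\mu)$ is separable. The action space $A$ is a measurable space with measurable singletons. The loss $\ell:\Theta\times A\to[0,1]$ is measurable in the action. We write $\N=\{1,2,\dots\}$.

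For a probability measure $\nu$ on $A$, put $\ell(\theta,\nu)=\int\ell(\theta,a)\,\nu(\mathrm da)$. A \emph{procedure} is a Markov kernel $\delta$ from $X$ to $A$, and its risk is
\[
r(\theta,\delta)=\int\ell(\theta,\delta(x))\,p_\theta(x)\,\mu(\mathrm dx).
\]
Unless we say otherwise, a \emph{prior} is a finitely supported probability measure $\pi$ on $\Theta$. Its marginal density is $m_\pi=\sum_\theta\pi(\theta)p_\theta$. We denote the left and right sides of \eqref{eq:minimax} by $\upV$ and $\loV$, and say that the problem \emph{has a value} if they agree. A \emph{subproblem} is obtained by replacing $\Theta$ and $A$ with nonempty subsets.

The restriction to finitely supported priors costs nothing. Admitting countably additive priors, on a $\sigma$-algebra for which the risks are measurable, can only reduce the gap, so our upper bounds remain valid. In each of our counterexamples, the bound on $\loV$ comes from a bound on the pointwise upper limit of a sequence of risk functions. By Fatou's lemma, it holds for countably additive priors as well.

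\begin{definition}\label{def:game}
A \emph{larger number game} is a pair of sequences $(\theta_i)$ in $\Theta$ and $(a_j)$ in $A$ for which the iterated limits below exist and
\[
\lim_j\lim_i\ell(\theta_i,a_j)-\lim_i\lim_j\ell(\theta_i,a_j)>0.
\]
This difference is its \emph{height}. For $S\subseteq\Theta$, let $\gamma(S)$ be the supremum of the heights of the games with all $\theta_i\in S$, or $0$ if there are none.
\end{definition}

The basic example is $\ell(\theta_i,a_j)=\one\{i>j\}$. Passing to subsequences does not change the height.

\begin{definition}
A \emph{confidence set} is a map $C$ from $X\times[0,1]$ to the subsets of $\Theta$ such that $\{(x,u):\theta\in C(x,u)\}$ is measurable for each $\theta$. The second coordinate is an independent uniform variable, and we also write $P_\theta$ for the joint law. The \emph{non-coverage} of $C$ is $\sup_\theta P_\theta(\theta\notin C)$.
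\end{definition}

A rule depending on $(x,u)$ yields a procedure with the same risk after integrating out $u$.

\subsection{Tools from Functional Analysis}
We use the finite minimax theorem \cite[Thm.~2.9.1]{Fer67}: if $F$ is finite and $H\subseteq\R^F$ is nonempty, bounded and convex, then $\inf_{h\in H}\max_F h=\max_\pi\inf_{h\in H}\int h\dd\pi$. For infinite sets we use the following form of a theorem of Heath and Sudderth \cite{HS72}. In \cite{DRS22}, the measure $\lambda$ arises as the push-down of an internal least favorable prior.

\begin{theorem}\label{thm:fa}
Let $H$ be a nonempty, uniformly bounded, convex set of real functions on a nonempty set $T$, and let $v=\inf_{h\in H}\sup_T h$. There is a finitely additive probability measure $\lambda$ on all subsets of $T$ such that $\int h\dd\lambda\ge v$ for every $h\in H$.
\end{theorem}

Indeed, it suffices to separate $H$ from the open convex set $\{f:\sup f<v\}$ in $\ell^\infty(T)$. Every finitely additive probability measure on $T$ is a weak* limit of a net of finitely supported ones.

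\begin{theorem}[Yosida and Hewitt \cite{YH52}]\label{thm:yh}
Let $\Lambda$ be a positive linear functional on $L^\infty(\mu)$. There are a nonnegative $m\in L^1(\mu)$ and measurable sets $S$, with $\mu(S)$ arbitrarily close to $1$, such that $\Lambda(f\one_S)=\int_S fm\dd\mu$ for all $f\in L^\infty(\mu)$.
\end{theorem}

\begin{lemma}\label{lem:blocks}
For each $k\in\N$, let $(f_{k,i})_i$ be a bounded sequence in $L^1(\mu)$. There are nonempty finite sets $I_n\subseteq\N$, with $\max I_n<\min I_{n+1}$, such that for every $k$ the averages $|I_n|^{-1}\sum_{i\in I_n}f_{k,i}$ converge almost everywhere to an integrable function.
\end{lemma}

\begin{proof}
By the theorem of Koml\'os \cite{Kom67}, an $L^1$-bounded sequence has a subsequence all of whose further subsequences are Ces\`aro convergent almost everywhere, to one integrable limit. Diagonalize over $k$. Let $I_n$ consist of the terms of the diagonal subsequence in positions $2^n+1,\dots,2^{n+1}$. If $\sigma_N$ denotes the $N$th Ces\`aro mean, the average over $I_n$ is $2\sigma_{2^{n+1}}-\sigma_{2^n}$.
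\end{proof}

To \emph{pass to blocks} means to replace a sequence of priors or procedures by such averages. This preserves the limit of every affine functional that already converged along the sequence. Koml\'os's theorem is a familiar source of compactness for randomized rules; see Balder \cite{Bal90}.

\section{Larger Number Games and the Minimax Equality}\label{sec:games}

In this section the model and the loss are fixed, and $\Theta$ and $A$ carry no topology. We first show that any gap is already present in a countable subproblem.

\begin{lemma}\label{lem:countable}
Some subproblem with countable parameter and action spaces has upper value at least $\upV$ and lower value at most $\loV$.
\end{lemma}

\begin{proof}
For finite $F\subseteq\Theta$ and $k\in\N$, choose a finite set $A_{F,k}\subseteq A$ whose loss vectors $(\ell(\theta,a))_{\theta\in F}$ form a $1/k$-net, in the maximum norm, of all such vectors. Rounding actions to this net is a measurable operation, and changes risks on $F$ by at most $1/k$.

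For finite $G\subseteq A$, choose a countable $\Theta_G\subseteq\Theta$ whose image under
\[
\theta\mapsto\bigl(p_\theta,(\ell(\theta,a))_{a\in G}\bigr)\in L^1(\mu)\times[0,1]^G
\]
is dense in the image of $\Theta$. Alternating these two operations countably often gives nonempty countable sets $\Theta_0$ and $A_0$ such that $A_{F,k}\subseteq A_0$ for all finite $F\subseteq\Theta_0$ and all $k$, and $\Theta_G\subseteq\Theta_0$ for all finite $G\subseteq A_0$.

By the first property, restricting the actions to $A_0$ does not change the optimal Bayes risk of a prior on $\Theta_0$. Hence the lower value is at most $\loV$. If $\delta$ uses only actions in $A_0$, then
\[
r(\theta,\delta)=\sum_{a\in A_0}\ell(\theta,a)\int\delta(x,\{a\})\,p_\theta(x)\,\mu(\mathrm dx)
\]
is a continuous function of $(p_\theta,\ell(\theta,\cdot))\in L^1(\mu)\times[0,1]^{A_0}$. By the second property, its suprema over $\Theta_0$ and over $\Theta$ agree. Hence the upper value is at least $\upV$.
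\end{proof}

A problem can have a value for a trivial reason, such as an action whose loss is always zero. A structural criterion must therefore concern a family of problems closed under restriction.

\begin{definition}
A \emph{constrained problem} consists of nonempty countable sets $\Theta_0\subseteq\Theta$ and $A_0\subseteq A$, a bounded \emph{benchmark} $c:\Theta_0\to\R$, and nonempty \emph{menus} $A(x)\subseteq A_0$ such that each set $\{x:a\in A(x)\}$ is measurable. A procedure is \emph{permitted} if $\delta(x,A(x))=1$ for all $x$. The upper and lower values are defined from $r(\theta,\delta)-c(\theta)$, with $\theta\in\Theta_0$ and $\delta$ permitted.
\end{definition}

A countable subproblem is the case $A(x)=A_0$, $c=0$. The lower value can always be achieved by a pointwise limit of procedures.

\begin{lemma}\label{lem:limit}
Let $v$ be the lower value of a constrained problem. There are permitted procedures $\delta_j$ and a function $g:\Theta_0\times X\to[0,1]$, measurable in $x$, such that for every $\theta\in\Theta_0$
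\[
\ell(\theta,\delta_j(x))\to g(\theta,x)\ \text{ for almost every }x,
\qquad
\int g(\theta,\cdot)\,p_\theta\dd\mu\le c(\theta)+v.
\]
\end{lemma}

\begin{proof}
Enumerate $\Theta_0$. By the finite minimax theorem, some permitted $\delta_j$ satisfies $r(\theta,\delta_j)\le c(\theta)+v+1/j$ at the first $j$ parameters. Pass to blocks and use dominated convergence.
\end{proof}

The question is whether $g$ can be replaced by a procedure. For a prior $\pi$ and a function $g(\theta,x)$, write
\[
L(\pi,g)(x)=\sum_\theta\pi(\theta)\,p_\theta(x)\,g(\theta,x).
\]
Define $L(\pi,\delta)$ and $L(\pi,a)$ by taking $g(\theta,x)$ to be $\ell(\theta,\delta(x))$ and $\ell(\theta,a)$. Thus $L(\pi,\delta)$ is the posterior expected loss multiplied by $m_\pi$.

\begin{definition}
A \emph{posterior larger number game} consists of priors $\pi_i$ and procedures $\delta_j$, all using actions from one countable set, such that on a set of $x$ of positive $\mu$-measure the following iterated limits exist in $\R$ and satisfy
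\begin{equation}\label{eq:posterior}
\lim_j\lim_i L(\pi_i,\delta_j)(x)>\lim_i\lim_j L(\pi_i,\delta_j)(x).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:criterion}
Every constrained problem has a value if and only if there is no posterior larger number game. In that case the original problem and all its subproblems have a value.
\end{theorem}

\begin{proof}
The last sentence follows from the first and Lemma~\ref{lem:countable}.

Suppose that there is no posterior larger number game. Fix a constrained problem and take $v$, $\delta_j$ and $g$ from Lemma~\ref{lem:limit}. For measurable $\varphi:X\to[0,1]$ and permitted $\delta$, put
\[
D_{\varphi,\delta}(\theta)=\int\varphi(x)\bigl[\ell(\theta,\delta(x))-g(\theta,x)\bigr]p_\theta(x)\,\mu(\mathrm dx).
\]

\begin{claim}\label{cl:half}
For every measurable $q:X\to[0,1]$ and every $\eps>0$, there are $0\le\varphi\le q$ with $\int\varphi\dd\mu\ge\frac12\int q\dd\mu$ and a permitted $\delta$ such that $D_{\varphi,\delta}\le\eps$ on $\Theta_0$.
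\end{claim}

\begin{proof}
We may assume $\int q\dd\mu>0$. The functions $D_{\varphi,\delta}$, for $\varphi$ as stated and $\delta$ permitted, form a convex set, since we can take convex combinations of the sub-Markov kernels $\varphi\delta$. If the claim fails, Theorem~\ref{thm:fa} gives a finitely additive $\lambda$ on $\Theta_0$ under which each of these functions has integral at least $\eps$.

Apply Theorem~\ref{thm:yh} to $\Lambda(f)=\int\bigl(\int fp_\theta\dd\mu\bigr)\lambda(\mathrm d\theta)$. Choose $S$ so large that $\varphi=q\one_S$ satisfies $\int\varphi\dd\mu\ge\frac12\int q\dd\mu$, and write $D_j=D_{\varphi,\delta_j}$. For each $i$, consider the affine map
\[
\pi\mapsto\Bigl(m_\pi\one_S,\ \bigl({\textstyle\int}D_j\dd\pi\bigr)_{j\le i}\Bigr)\in L^1(\mu)\times\R^i
\]
on the priors on $\Theta_0$. Since $\lambda$ is a weak* limit of priors, the point $(m\one_S,(\int D_j\dd\lambda)_{j\le i})$ lies in the weak closure of the image. The image is convex, so this is also its norm closure. Hence there are priors $\pi_i$ with
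\[
\|(m_{\pi_i}-m)\one_S\|_1\le2^{-i},\qquad
\int\varphi\,\bigl[L(\pi_i,\delta_j)-L(\pi_i,g)\bigr]\dd\mu\ge\eps-2^{-i}\quad(j\le i).
\]
On $S$, all the functions $L(\pi_i,\delta_j)$ and $L(\pi_i,g)$ are bounded by $m+\sum_i|m_{\pi_i}-m|$, which is integrable over $S$.

Pass to blocks in $i$ so that $L(\pi_i,\delta_j)\to h_j$ for each $j$ and $L(\pi_i,g)\to k$, almost everywhere. Then pass to blocks in $j$ so that $h_j\to h$ almost everywhere. Dominated convergence, applied twice, gives $\int\varphi(h-k)\dd\mu\ge\eps$. But $h$ and $k$ are the two sides of \eqref{eq:posterior}, so we have found a posterior larger number game. This is a contradiction.
\end{proof}

Start with $q_1=1$. Apply Claim~\ref{cl:half} to $q_n$ and $2^{-n}\eps$ to obtain $\varphi_n$ and $\delta^{(n)}$, and put $q_{n+1}=q_n-\varphi_n$. Then $\sum_n\varphi_n=1$ almost everywhere. After a change on a null set, $\delta=\sum_n\varphi_n\delta^{(n)}$ is a permitted procedure, and
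\[
r(\theta,\delta)\le\int g(\theta,\cdot)\,p_\theta\dd\mu+\eps\le c(\theta)+v+\eps
\qquad(\theta\in\Theta_0).
\]
Thus the constrained problem has a value.

Conversely, let $(\pi_i,\delta_j)$ be a posterior larger number game with actions in the countable set $A_0$. Let $\Theta_0$ be the union of the supports of the $\pi_i$. Passing to blocks, in either index, preserves both sides of \eqref{eq:posterior}. We may therefore assume that, almost everywhere, $m_{\pi_i}$ converges and $L(\pi_i,a)(x)\to h(x,a)$ for all $a\in A_0$. Choose $\eps>0$, $M<\infty$ and a set $E$ of positive measure on which these limits exist, $\sup_i m_{\pi_i}\le M$, and the two sides of \eqref{eq:posterior} differ by at least $2\eps$. For every $\delta$ with actions in $A_0$, bounded convergence gives
\begin{equation}\label{eq:h}
\lim_i L(\pi_i,\delta)(x)=\int h(x,a)\,\delta(x,\mathrm da)\qquad(x\in E).
\end{equation}

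For $x\in E$, partition $A_0$ into the sets
\[
G_s(x)=\{a\in A_0:s\eps\le h(x,a)<(s+1)\eps\},\qquad s=0,\dots,\lfloor M/\eps\rfloor.
\]
Pass to blocks in $j$ so that, almost everywhere on $E$ and for all $s$ and $\theta\in\Theta_0$,
\[
\delta_j(x,G_s(x))\to w_s(x),\qquad
\int_{G_s(x)}\ell(\theta,a)\,\delta_j(x,\mathrm da)\to g_s(\theta,x).
\]
Then pass to blocks in $i$ so that $L(\pi_i,g_s)\to k_s$ almost everywhere on $E$. Remove the exceptional null sets from $E$. The right side of \eqref{eq:posterior} is now $\sum_sk_s$. By \eqref{eq:h}, the left side is at most $\eps+\sum_s s\eps w_s$. So for some $s$ we have $s\eps w_s>k_s$ on a set $E'\subseteq E$ of positive measure. In particular $w_s>0$ and $G_s(x)\ne\emptyset$ on $E'$.

Fix $a_0\in A_0$. On $E'$, put $A(x)=G_s(x)$ and $g=g_s/w_s$. Off $E'$, put $A(x)=\{a_0\}$ and $g(\theta,x)=\ell(\theta,a_0)$. Then $0\le g\le1$. Take the benchmark $c(\theta)=\int g(\theta,\cdot)p_\theta\dd\mu$.

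Condition $\delta_j(x)$ on $A(x)$, using the first action of the menu wherever the menu has probability zero. This gives permitted procedures whose risks converge pointwise to $c$. So the lower value is at most $0$. On the other hand, for every permitted $\delta$, bounded convergence and \eqref{eq:h} give
\[
\sup_{\theta\in\Theta_0}\bigl[r(\theta,\delta)-c(\theta)\bigr]
\ge\lim_i\int_{E'}\bigl[L(\pi_i,\delta)-L(\pi_i,g)\bigr]\dd\mu
\ge\int_{E'}\Bigl(s\eps-\frac{k_s}{w_s}\Bigr)\dd\mu.
\]
The last integral is positive and does not depend on $\delta$. So this constrained problem has no value.
\end{proof}

\subsection{A Bound from Confidence Sets}
We next bound the gap using only the games of Definition~\ref{def:game}. The following lemma involves no data. It is a one-sided version of the double limit arguments of \cite{You71,CMR06}.

\begin{lemma}\label{lem:pure}
Suppose that $A$ is countable and $S\subseteq\Theta$. Let $\nu_j$ be probability measures on $A$ such that $\ell(\theta,\nu_j)\to g(\theta)$ for all $\theta\in S$. For each $\eps>0$ there is a finitely supported probability measure $\nu$ on $A$, with rational weights, such that
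\[
\ell(\theta,\nu)\le g(\theta)+\gamma(S)+\eps\qquad\text{for all }\theta\in S.
\]
\end{lemma}

\begin{proof}
We use the following observation twice.

\begin{claim}\label{cl:fatou}
Let $\lambda$ be a finitely additive probability measure on a set $T$. Let $f_j,u_k:T\to[-1,1]$, for $j,k\in\N$, and suppose that $\limsup_j\int f_j\dd\lambda\ge v$. Then there is a sequence $(t_i)$ in $T$ along which every $f_j$ and every $u_k$ converges, and $\limsup_j\lim_i f_j(t_i)\ge v$.
\end{claim}

\begin{proof}
Together these functions map $T$ into a compact metrizable cube. Let $Z$ be the closure of the image. By the Riesz representation theorem, $\lambda$ induces a Borel probability measure on $Z$ under which the coordinate $z_j$ corresponding to $f_j$ has mean $\int f_j\dd\lambda$. By Fatou's lemma, $\limsup_j z_j$ has mean at least $v$, so it is at least $v$ at some $z\in Z$. Choose $t_i$ whose images converge to $z$.
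\end{proof}

We may assume that $S$ is nonempty. Let $v=\inf_\nu\sup_{\theta\in S}[\ell(\theta,\nu)-g(\theta)]$, where $\nu$ ranges over all probability measures on $A$. Those with finite support and rational weights are dense in total variation, so it suffices to show that $v\le\gamma(S)$.

Theorem~\ref{thm:fa} gives $\lambda$ on $S$ with $\int[\ell(\cdot,\nu_j)-g]\dd\lambda\ge v$ for all $j$. By Claim~\ref{cl:fatou} and bounded convergence, there are $\theta_i\in S$ such that the limits $h(a)=\lim_i\ell(\theta_i,a)$ and $b=\lim_i g(\theta_i)$ exist and
\[
\limsup_j\int h\dd\nu_j\ge b+v.
\]
Let $\lambda'$ be a weak* cluster point in $\ell^\infty(A)^*$ of a subsequence of $(\nu_j)$ realizing this upper limit. Then $\int h\dd\lambda'\ge b+v$ and $\int\ell(\theta_i,\cdot)\dd\lambda'=g(\theta_i)$. Hence
\[
\lim_i\int[h-\ell(\theta_i,\cdot)]\dd\lambda'\ge v.
\]
Apply Claim~\ref{cl:fatou} again, now on $A$. We obtain actions $a_j$ along which $h$ and every $\ell(\theta_i,\cdot)$ converge, and
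\[
\lim_j h(a_j)-\liminf_i\lim_j\ell(\theta_i,a_j)\ge v.
\]
If $v>0$, a subsequence of $(\theta_i)$ forms with $(a_j)$ a larger number game of height at least $v$. So $v\le\gamma(S)$ in either case.
\end{proof}

\begin{theorem}\label{thm:bound}
Let $\alpha,\gamma\in[0,1]$. Suppose that a confidence set $C$ has non-coverage at most $\alpha$, and that $\gamma(C(x,u))\le\gamma$ for all $(x,u)$. Then the problem and all its subproblems satisfy
\[
\upV-\loV\le\alpha+(1-\alpha)\gamma.
\]
\end{theorem}

\begin{proof}
The hypotheses pass to subproblems, on intersecting $C$ with the smaller parameter space. By Lemma~\ref{lem:countable}, we may assume that $\Theta$ and $A$ are countable. Take $\delta_j$ and $g$ from Lemma~\ref{lem:limit}, and fix $\eps>0$. Enumerate the finitely supported probability measures on $A$ with rational weights. Let $\nu_{x,u}$ be the first one satisfying
\[
\ell(\theta,\nu_{x,u})\le g(\theta,x)+\gamma+\eps\qquad\text{for all }\theta\in C(x,u).
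\]
By Lemma~\ref{lem:pure}, applied to $\nu_j=\delta_j(x)$, it exists for all $x$ outside a null set. On that null set use a fixed action. The choice is measurable because $\Theta$ is countable. The resulting procedure has risk at most
\[
\int g(\theta,\cdot)\,p_\theta\dd\mu+\eps+\gamma\,P_\theta(\theta\in C)+P_\theta(\theta\notin C)
\le\loV+\eps+\gamma+(1-\gamma)\alpha.\qedhere
\]
\end{proof}

\begin{example}
The bound is attained for all $\alpha$ and $\gamma$. Let $\Theta=A=\N^2$. Under $\theta=(i,k)$ we observe $0$ with probability $\alpha$, and $i$ otherwise. The action $(a,b)$ has loss $1$ if $i>a$, loss $\gamma$ if $i\le a$ and $k>b$, and loss $0$ otherwise. The confidence set with $C(0)=\emptyset$ and $C(i)=\{i\}\times\N$ satisfies the hypotheses. The losses of the actions $(j,j)$ tend to $0$ pointwise, so $\loV=0$. Against a given procedure, taking first $i$ and then $k$ large shows that the maximal risk is at least $\alpha+(1-\alpha)\gamma$.
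\end{example}

\section{Minimax Theorems for Classes of Losses}\label{sec:models}

We now fix only the model, and let the action space and the loss vary.

\subsection{The Exact Gap for Lipschitz Losses}
Let $d$ be any pseudometric on $\Theta$. We assume no relation between $d$ and the distributions $P_\theta$. For instance, $d(\theta,\theta')=|\psi(\theta)-\psi(\theta')|$ describes a real parameter of interest with an arbitrary nuisance parameter. A loss is \emph{Lipschitz} if the functions $\ell(\cdot,a)$, $a\in A$, have a common finite Lipschitz constant. A sequence of priors is \emph{separated} if, for some $t>0$, the supports of any two of its terms are at distance at least $t$. Define
\begin{align*}
\Delta(d)&=\sup\bigl\{\upV-\loV:\ \ell\text{ is a Lipschitz loss with values in }[0,1]\bigr\},\\
\alpha(d)&=\inf\bigl\{\textstyle\sup_\theta P_\theta(\theta\notin C):\ C\text{ has totally bounded values}\bigr\},\\
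\kappa(d)&=\sup\bigl\{\textstyle\int\liminf_i m_{\pi_i}\dd\mu:\ (\pi_i)\text{ is separated}\bigr\},
\end{align*}
with $\kappa(d)=0$ if there is no separated sequence. All three numbers lie in $[0,1]$.

The key step is to construct a confidence set from a bound on $\kappa(d)$. It must be totally bounded, which is a requirement at every scale, and the errors made at different scales must not add up.

\begin{lemma}\label{lem:sieve}
Let $\kappa(d)<\beta<1$. There are closed totally bounded sets $K_0\subseteq K_1\subseteq\cdots$ with union $\Theta$, and a measurable $N:X\times[0,1]\to\{0,1,\dots\}$, such that $P_\theta(\theta\notin K_N)\le\beta$ for every $\theta$.
\end{lemma}

\begin{proof}
We first work at a single scale.

\begin{claim}\label{cl:test}
For all $t,\eta>0$ there are a finite set $F\subseteq\Theta$ and a measurable $\varphi:X\to[0,1]$ such that $\int\varphi\dd\mu\le\eta$, and $\int\varphi p_\theta\dd\mu\ge1-\beta$ whenever $d(\theta,F)>t$.
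\end{claim}

\begin{proof}
Suppose not. The set $\Phi=\{\varphi\in L^\infty(\mu):0\le\varphi\le1,\ \int\varphi\dd\mu\le\eta\}$ is convex and weak* compact. Fix a finite $F$. By compactness, there are finitely many parameters with $d(\theta,F)>t$ for which $\max_{\varphi\in\Phi}\min_\theta\int\varphi p_\theta\dd\mu<1-\beta$. By the finite minimax theorem, some prior $\pi$ on these parameters satisfies $\int\varphi m_\pi\dd\mu<1-\beta$ for every $\varphi\in\Phi$. Markov's inequality shows that $\one\{m_\pi>1/\eta\}\in\Phi$. Therefore
\begin{equation}\label{eq:overlap}
\int\min(m_\pi,1/\eta)\dd\mu>\beta.
\end{equation}

Repeat this construction, each time including in $F$ the supports of all earlier priors. We obtain a separated sequence $(\pi_i)$ satisfying \eqref{eq:overlap}. By Lemma~\ref{lem:blocks}, suitable block averages of the functions $\min(m_{\pi_i},1/\eta)$ converge almost everywhere to a function $h$. They are uniformly bounded, so $\int h\dd\mu\ge\beta$. The corresponding averages $\pi_n'$ of the priors are still separated, and $\liminf_n m_{\pi'_n}\ge h$. Thus $\kappa(d)\ge\beta$, a contradiction.
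\end{proof}

For $k\in\N$, apply Claim~\ref{cl:test} with $t=1/k$ and $\eta=2^{-k}$ to obtain $F_k$ and $\varphi_k$. Put
\[
T_k=\{\theta:d(\theta,F_k)\le1/k\},\qquad
B_k=\{(x,u):u<\varphi_k(x)\},\qquad
K_n=\bigcap_{k>n}T_k.
\]
The sets $K_n$ are closed, totally bounded and increasing. For fixed $\theta$, absolute continuity gives $P_\theta(B_k)\to0$, whereas $P_\theta(B_k)\ge1-\beta>0$ whenever $\theta\notin T_k$. So $\theta\in T_k$ for all large $k$, and the $K_n$ cover $\Theta$.

By the Borel--Cantelli lemma, almost every $(x,u)$ belongs to only finitely many $B_k$. Let $N(x,u)$ be the largest such $k$, and let $N(x,u)=0$ if there is no largest. A parameter in $K_0$ is always covered. If $\theta\in K_n\setminus K_{n-1}$ with $n\ge1$, then $\theta\notin T_n$, and so
\[
P_\theta(\theta\in K_N)=P_\theta(N\ge n)\ge P_\theta(B_n)\ge1-\beta.\qedhere
\]
\end{proof}

We can now prove the main result of the paper.

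\begin{theorem}\label{thm:main}
For every dominated model on a countably generated sample space, and every pseudometric $d$ on its parameter space,
\[
\Delta(d)=\alpha(d)=\kappa(d).
\]
In particular, the minimax equality holds for all bounded Lipschitz losses if and only if there are totally bounded confidence sets with arbitrarily small non-coverage.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sieve} gives $\alpha(d)\le\kappa(d)$, the case $\kappa(d)=1$ being trivial.

Let $\ell$ be Lipschitz and let $S$ be totally bounded. Every sequence in $S$ has a Cauchy subsequence. Along it $\ell(\theta_i,a)$ converges uniformly in $a$, so the iterated limits in Definition~\ref{def:game} agree. Thus $\gamma(S)=0$, and Theorem~\ref{thm:bound} gives $\Delta(d)\le\alpha(d)$.

Finally, let $(\pi_i)$ be separated, with supports $S_i$ at mutual distance at least $t$. Take $A=\N$ and
\[
\ell(\theta,a)=\sup_{i>a}\ \max\bigl(0,\,1-2d(\theta,S_i)/t\bigr).
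\]
This loss is Lipschitz. Each $\theta$ is at distance less than $t/2$ from at most one $S_i$, so $\ell(\theta,a)=0$ for all large $a$. Hence $\loV=0$. For $\theta\in S_i$ we have $\ell(\theta,a)=\one\{a<i\}$. By Fatou's lemma, every procedure $\delta$ satisfies
\[
\sup_\theta r(\theta,\delta)\ge\liminf_i\int m_{\pi_i}(x)\,\delta(x,\{a:a<i\})\,\mu(\mathrm dx)
\ge\int\liminf_i m_{\pi_i}\dd\mu.
\]
Hence $\kappa(d)\le\Delta(d)$.
\end{proof}

Write $\Delta_n(d)$ for the value of $\Delta(d)$ when we observe $n$ independent draws from $P_\theta$.

\begin{corollary}\label{cor:iid}
We have $\Delta_{n+m}(d)\le\Delta_n(d)\Delta_m(d)$. So either $\Delta_n(d)=1$ for all $n$, or $\Delta_n(d)$ tends to $0$ at least exponentially fast. The first case holds whenever $\Theta$ is not a countable union of totally bounded sets.
\end{corollary}

\begin{proof}
The union of two confidence sets computed from independent samples misses $\theta$ only if both do. This proves the inequality for $\alpha$, and hence for $\Delta$. The last statement follows from Lemma~\ref{lem:sieve}.
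\end{proof}

\begin{example}
Let $\Theta$ be the set of Lebesgue densities on $\R$, and let $d$ be the distance between lower medians. The interval $[-\max_k|X_k|,\max_k|X_k|]$ misses the median with probability at most $2^{-n}$. For the reverse bound, let $U[a,b]$ denote the uniform distribution, and take point priors at
\[
(\tfrac12-\tfrac1i)\,U[0,1]+(\tfrac12+\tfrac1i)\,U[2i,2i+1],\qquad i\ge3.
\]
The medians are separated, and the joint Lebesgue densities converge to $2^{-n}$ on $[0,1]^n$. Thus $\Delta_n(d)=2^{-n}$.

Now restrict to densities with a finite mean, and let $d$ be the distance between means. The distributions $(1-\frac1i)U[0,1]+\frac1iU[i^2,i^2+1]$ have means $i+\frac12$, and their densities converge pointwise to that of $U[0,1]$. This is the construction of \cite{BS56}, and it gives $\Delta_n(d)=1$ for every $n$.
\end{example}

\begin{example}\label{ex:normal}
Let $P_\theta=N(\xi,\sigma^2)$, with $d$ the Euclidean distance in $(\xi,\log\sigma)$. For $n\ge2$, the Student and chi-square intervals give $\Delta_n(d)=0$. For $n=1$, let $\pi_i$ have $\sigma=e^{-i}$, and let $\xi$ follow a finitely supported approximation to $N(0,1-\sigma^2)$. We can arrange that the marginal density is within $2^{-i}$ of the standard normal density in $L^1$. These priors are separated and their marginals converge almost everywhere, so $\Delta_1(d)=1$.
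\end{example}

\subsection{Upper Semicontinuous Losses}
If $\Theta$ is compact and metrizable and all risk functions are bounded and upper semicontinuous, then \eqref{eq:minimax} holds with $\pi$ ranging over Borel probability measures; see \cite{Sio58} and \cite[\S4.1]{DRS22}. We extend this result to noncompact $\Theta$. Theorem~\ref{thm:bound} does not suffice, since $\gamma(S)$ can now be positive for compact $S$. Instead we average nearly minimax procedures over a long window of compact sets, in the manner of a F{\o}lner argument.

\begin{theorem}\label{thm:usc}
Let $(\Theta,d)$ be a complete separable metric space, and suppose that $\theta\mapsto p_\theta$ is continuous into $L^1(\mu)$. Compute the lower value over all Borel probability measures on $\Theta$. Then the supremum of the gap, over all losses with values in $[0,1]$ that are upper semicontinuous in $\theta$, equals $\alpha(d)$.
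\end{theorem}

\begin{proof}
The losses constructed in the proof of Theorem~\ref{thm:main} are continuous, and have lower value $0$ over Borel priors. So the supremum is at least $\alpha(d)$.

For the converse we may suppose $\alpha(d)<\beta<1$. Fix an upper semicontinuous loss with lower value $v$, and let $\eps>0$. By Fatou's lemma and the continuity of the model, every risk function is upper semicontinuous. Take $K_n$ and $N$ from Lemma~\ref{lem:sieve}. The sets $K_n$ are compact. By Dini's theorem, $P_\theta(N>n)$ tends to $0$ uniformly on each of them. So we can choose $n_1<n_2<\cdots$ such that $K_{n_1}\ne\emptyset$ and
\[
P_\theta(N>n_{i+1})\le\eps\qquad\text{for all }\theta\in K_{n_i}.
\]
By the compact case, there are procedures $\delta_i$ with risk at most $v+\eps$ on $K_{n_i}$. Put $I=\min\{i:N\le n_i\}$, fix an integer $M\ge1/\eps$, and define
\[
\delta(x,u)=\frac1M\sum_{k=1}^M\delta_{I(x,u)+k}(x).
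\]
Given $\theta$, let $i$ be least with $\theta\in K_{n_i}$. If $\theta\in K_N$, then $I\ge i$. Hence $I\in\{i,i+1\}$ with probability at least $1-\beta-\eps$. On this event,
\[
\ell(\theta,\delta(x,u))\le\frac1M\sum_{k=1}^M\ell(\theta,\delta_{i+k}(x))+\frac1M.
\]
It follows that $r(\theta,\delta)\le v+\beta+3\eps$. Let $\eps\downarrow0$ and $\beta\downarrow\alpha(d)$.
\end{proof}

\subsection{Forbidden Subproblems}
Theorem~\ref{thm:criterion} is stated in terms of posteriors. We conclude by finding the models in which it is enough to examine single parameters and single actions. Define the \emph{overlap} of $\theta$ by
\[
\omega(\theta)=\int\min(p_\theta,1)\dd\mu\in(0,1].
\]
A larger number game is \emph{exposed} if $\omega(\theta_i)\to0$, that is, if $P_{\theta_i}$ becomes singular with respect to $\mu$. Without data, no game is exposed.

\begin{conditionOC}[overlap confidence]
There are confidence sets of arbitrarily small non-coverage such that $\omega$ is bounded away from zero on each of their values.
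\end{conditionOC}

\begin{theorem}\label{thm:forbidden}
For a dominated model on a countably generated sample space, the following are equivalent.
\begin{enumerate}
\item Condition OC holds.
\item For every action space and every loss with values in $[0,1]$, all subproblems have a value if and only if every larger number game is exposed.
\end{enumerate}
\end{theorem}

\begin{proof}
One implication inside (2) holds in every model.

\begin{claim}\label{cl:hidden}
If some larger number game is not exposed, then some subproblem has no value.
\end{claim}

\begin{proof}
Let $b>w$ be the two iterated limits. After passing to a subsequence, $\omega(\theta_i)\ge t>0$ for all $i$. Fix $0<\eps<t(b-w)/2$. Discard finitely many terms so that every inner limit is within $\eps/2$ of the corresponding outer limit. By choosing parameters and actions alternately, each late enough in its sequence, we can arrange that
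\[
|\ell(\theta_i,a_j)-b|\le\eps\quad(i>j),\qquad
|\ell(\theta_i,a_j)-w|\le\eps\quad(i\le j).
\]
The subproblem on these parameters and actions has lower value at most $w+\eps$. Each of its procedures satisfies
\[
r(\theta_i,\delta)\ge w-\eps+(b-w)\Bigl(\omega(\theta_i)-\int\delta(x,\{a_j:j\ge i\})\,\mu(\mathrm dx)\Bigr).
\]
The integral tends to $0$ as $i\to\infty$. So the upper value is at least $w-\eps+t(b-w)$, which exceeds $w+\eps$.
\end{proof}

Assume (1), and suppose that every larger number game is exposed. Then $\gamma(S)=0$ whenever $\omega$ is bounded away from zero on $S$. By Theorem~\ref{thm:bound}, all subproblems have a value. Together with Claim~\ref{cl:hidden}, this proves (2).

Now put $d(\theta,\theta')=|1/\omega(\theta)-1/\omega(\theta')|$. A set is totally bounded for $d$ exactly when $\omega$ is bounded away from zero on it. If (1) fails, then $\alpha(d)>0$, and Theorem~\ref{thm:main} gives a Lipschitz loss with a positive gap. For this loss, no larger number game has a totally bounded subsequence of parameters. So every such game is exposed, and (2) fails.
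\end{proof}

\begin{example}
Condition OC holds in each of the following cases.
\begin{enumerate}
\item The sample space is countable and discrete. For $0<t<1$, let $C(x)=\{\theta:p_\theta(x)\ge t\}$ if $\mu(\{x\})>0$, and let $C(x)$ be empty otherwise. The non-coverage is at most $t$, and $\omega\ge t\mu(\{x\})$ on $C(x)$.
\item The densities are uniformly integrable. Choose $M\ge1$ with $\int\min(p_\theta,M)\dd\mu\ge\frac12$ for all $\theta$. Then $\omega\ge1/(2M)$, and we can take $C=\Theta$.
\item The model is a location family on $\R^k$ with a Lebesgue density, and $\mu$ is equivalent to Lebesgue measure. Then $\omega$ is continuous and positive, and we can take a large ball around the observation.
\end{enumerate}
In the third case, $\omega(\theta_i)\to0$ if and only if $|\theta_i|\to\infty$. Thus, for a location family and any bounded loss, all subproblems have a value if and only if no larger number game is played along a convergent sequence of parameters. If the loss is upper semicontinuous in $\theta$, the full problem has a value over Borel priors in any case, by Theorem~\ref{thm:usc}.

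Condition OC fails for one observation in Example~\ref{ex:normal}. Take $\mu=N(0,1)$. Then $\omega\to0$ as $\sigma\to0$, uniformly in $\xi$. So a subsequence of the priors used there is separated for the pseudometric $|1/\omega(\theta)-1/\omega(\theta')|$, and Theorem~\ref{thm:main} shows that every confidence set of the required kind has non-coverage $1$.
\end{example}

\end{document}
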